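# The Minimax Regret of Distributionally Robust Optimization over Time with One Solver Call per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

In Distributionally Robust Optimization (DRO) over time, a planner faces one robust problem per round, and the ambiguity sets shrink as i.i.d. observations from $n$ scenarios arrive. Aigner et al. (2023) replace each robust solve by one Stochastic Optimization (SO) solve. For bounded costs and fixed $n$, they prove cumulative dynamic regret $O(\sqrt T\log T)$ over $T$ rounds. We determine how far this can be improved by methods that make one SO call per round and play mixtures of the solutions found so far.

Up to logarithmic factors, the minimax expected regret is $\min\{T^{3/5},n^{3/4}\}$ for confidence intervals. The same rate holds for $\ell_2$-norm sets when $T\ge 50\,n\log n$. For kernel based sets with identity kernel matrix, the rate is $\min\{T^{2/3},n^{1/2}\}$. For confidence intervals and $\log n\le T\le n$, we obtain the exact order $T^{3/5}\log^{2/5}n$. The lower bounds already hold for linear programs whose solver returns vertices. They measure a computational loss: on the same instances, exact re-solving has at most logarithmic expected regret.

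## 1 Introduction

Many planning problems come with a good solver for a known distribution, while their robust counterparts are much harder to solve. When a plan must be made repeatedly, it is attractive to call the available solver once per round and let the robust solution emerge over time. Aigner et al. (2023) proposed such a scheme and showed that its average gap to the current DRO optimum tends to zero.

We ask how much any scheme of this kind must lose. A good robust decision may have to combine many SO solutions, and these become outdated as the ambiguity set moves. We quantify both effects and obtain matching lower and upper bounds. For confidence intervals, the decisive movement is the shrinking of the radius. For kernel based sets, it is the random motion of the center. The two mechanisms give different exponents.

#### Problem Statement.

Let $\mathcal S=\{s_1,\dots,s_n\}$, $n\ge2$, be the scenarios, and let $\Delta$ be the probability simplex over them. Costs $f:\mathcal X\times\mathcal S\to\mathbb R$ are bounded and scaled so that $|f|\le1$. A decision $x$ has the cost vector $v(x)=(f(x,s_i))_{i\le n}$. We assume that these vectors form a compact set and denote its convex hull by $K$. A *solver* is a fixed map that, given $q\in\Delta$, returns a minimizer of

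$$\min_{x\in\mathcal X}\ \langle q,v(x)\rangle \tag{SO}$$

together with its cost vector.

A *mixture* of decisions $x^i$ with weights $w_i$ has the cost vector $\sum_iw_iv(x^i)$. If $\mathcal X$ and $f(\cdot,s)$ are convex, the point $\sum_iw_ix^i$ implements the mixture at no greater cost. Otherwise a mixture is a lottery, evaluated by its expected cost.

In round $t$, a *one-call method* calls the solver at most once and plays a mixture $v_t$ of the solutions obtained so far. It then sees the $t$-th observation from an unknown distribution $p^*$, which determines the ambiguity set $\mathcal P_t$. The method may be randomized, and its other computations are not restricted. Put

$$F_t(v)=\max_{p\in\mathcal P_t}\langle p,v\rangle,\qquad V_t=\min_{v\in K}F_t(v),\qquad L_t(v)=F_t(v)-V_t,\qquad R_T=\sum_{t=1}^TL_t(v_t).$$

Every term of $R_T$ is nonnegative. For convex problems, $R_T/T$ is the dynamic regret of Aigner et al. In general, $V_t$ is at most their benchmark, so our upper bounds also hold against that benchmark.

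We study the smallest worst-case value of $\mathbb ER_T$ that a one-call method can guarantee. The table lists orders of magnitude for large $n$ and $T$.

| Ambiguity sets | Aigner et al. | Lower bound | Upper bound |
|---|---|---|---|
| Confidence intervals | $n\sqrt T\log T$ | $\min\{T^{3/5},n^{3/4}\}$ | $\min\{T^{3/5}\log^{2/5}n,\ n^{3/4}\log n\}$ |
| $\ell_2$-norm | $n\sqrt T\log T$ | as above, if $T\ge50n\log n$ | as above |
| Kernel, $M=I$ | $\sqrt{nT}\log T$ | $\min\{T^{2/3}\log^{-1/3}T,\ \sqrt n\}$ | $\min\{T^{2/3}\log^{1/3}n,\ \sqrt n\log^3n\}$ |

The bounds of Aigner et al. hold with probability $1-\delta$, where $\delta\in(0,1)$ is their confidence parameter. Throughout, $\delta$ is fixed, and all constants may depend on $\delta$ but on nothing else. By Markov's inequality, our upper bounds therefore also hold with probability $1-\delta$.

#### Related Work.

The model, the ambiguity sets and the regret are those of Aigner et al. (2023). Wang and Stellato (2025) bound the same kind of regret for Wasserstein sets with compressed data. Chen et al. (2026) prove convergence rates for an online Wasserstein method relative to an offline DRO value. We know of no earlier lower bound for the regret studied here.

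A single robust problem can be solved by combining online learning with a nominal solver (Ben-Tal et al., 2015). Lower bounds for such methods show that good mixtures need large support (Jaggi, 2013; Lan, 2013; Klein and Young, 2015). Like Klein and Young, we use a random matrix for this purpose. Giesen et al. (2012) show that a problem depending concavely on one parameter has an $\varepsilon$-approximate solution path of size $\Theta(\varepsilon^{-1/2})$ in the worst case. We use this second-order effect of concavity in both directions.

The closest lower bound in technique is due to Aggarwal (2026). It shows that projection-free online convex optimization with one oracle call per round has dimension-free static regret $\Theta(T^{3/4})$. There, an adversary introduces new losses in each phase, so that a support cost must be paid repeatedly. Here the cost function is fixed, and the repetition has to come from prescribed confidence sets driven by i.i.d. data.

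Our algorithm computes in blocks, as in Garber and Kretzu (2022) and Aggarwal (2026). Its analysis uses the monotonicity argument of Mak et al. (1999) and the smoothing idea of Nesterov (2005).

#### Contribution.

*Lower Bounds.* We construct linear programs on which every one-call method incurs the regret in the table. On one event of high probability, the bound holds for all such methods simultaneously.

*Matching Algorithm.* A deterministic one-call method attains these rates up to logarithmic factors, without knowing $T$. For confidence intervals and $\log n\le T\le n$, the bounds agree up to a constant.

*Separation from Exact DRO.* On convex problems, exact re-solving has expected regret $O(1)$ for confidence intervals and $\ell_2$-norm sets, uniformly in $n$. For the identity kernel, its expected regret is $O(\log n)$. The polynomial rates are thus the price of using only SO calls.

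#### Outline

Section 2 collects properties of the ambiguity sets. Section 3 proves the lower bounds, and Section 4 gives the algorithm and its analysis. Technical proofs are in the Appendix.

## 2 Data-Driven DRO

### 2.1 Ambiguity Sets

Let $\hat p_t$ be the empirical distribution of the first $t$ observations, and let $\delta_t=6\delta/(\pi^2t^2)$. All three families of Aigner et al. have the form $\mathcal P_t=\mathcal P(\hat p_t,\epsilon_t)$, where

$$\mathcal P(c,\epsilon)=\{p\in\Delta:\|p-c\|\le\epsilon\}.$$

**Confidence intervals.** The norm is $\ell_\infty$ and $\epsilon_t=z_t/(2\sqrt t)$. A standard normal variable exceeds $z_t$ with probability $\delta_t/2$.

**$\ell_2$-norm sets.** The norm is $\ell_2$ and $\epsilon_t^2=2n\log(2/\delta_t)/t$. For $t\le n$, this set is the whole simplex.

**Kernel based sets.** The norm is $\|q\|_M=\sqrt{q^\top Mq}$. The matrix $M$ has smallest eigenvalue $\lambda>0$ and is scaled so that $M_{ii}\le1$. The radius is $\epsilon_t=(2+\sqrt{2\log(1/\delta_t)})/\sqrt t$, and $p^*\in\mathcal P_t$ with probability at least $1-\delta_t$ (Kirschner et al., 2020). We write $B=\sqrt{n/\lambda}\ge1$, which bounds the dual norm of every cost vector.

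These formulas define $\epsilon_t$ for real $t$. The Appendix verifies that, in all three cases and for $t\ge16$,

$$\epsilon_t\ge t^{-1/2}\qquad\text{and}\qquad-\frac12\le\frac t{\epsilon_t}\frac{d\epsilon_t}{dt}\le-\frac14. \tag{1}$$

In particular, $\epsilon_s\sqrt{s/t}\le\epsilon_t\le\epsilon_s$ for $16\le s\le t$.

### 2.2 Dependence on the Data

Let $F(v,c,\epsilon)=\max_{p\in\mathcal P(c,\epsilon)}\langle p,v\rangle$ and $V(c,\epsilon)=\min_{v\in K}F(v,c,\epsilon)$. The set of feasible triples $(p,c,\epsilon)$ is convex. Hence $F$ and $V$ are jointly concave in $(c,\epsilon)$. They are also nondecreasing in $\epsilon$.

**Lemma 2.1 (Sensitivity).** *Let $v\in[-1,1]^n$, $c,c'\in\Delta$ and $0<\epsilon\le\epsilon'$. Let $\|\cdot\|_*$ be the dual norm.*

1. *$F(v,c',\epsilon')\le F(v,c,\epsilon)+\min\{2/\epsilon,\|v\|_*\}\,(\|c'-c\|+\epsilon'-\epsilon)$.*
2. *If $p\in\Delta$, $\eta\ge0$ and $\|p-c\|^2\le\epsilon^2+\eta$, then $F(v,c,\epsilon)\ge\langle p,v\rangle-\eta/\epsilon^2$.*
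3. *For the $\ell_\infty$-norm, $F(v,c',\epsilon)\le F(v,c,\epsilon)+2\epsilon^{-1/2}\|c'-c\|_2$.*

Write $\phi_t(\epsilon)=\mathbb EV(\hat p_t,\epsilon)$. Put $\sigma_\tau=\tau^{-1/4}$ for confidence intervals and $\ell_2$-norm sets, and $\sigma_\tau=\min\{1,B/\sqrt\tau\}$ for kernel based sets.

**Lemma 2.2 (New observations).** *Let $\tau\ge32$, $\tau/2\le s\le t\le2\tau$ and $\epsilon\ge\epsilon_{2\tau}$. If $v\in K$ is determined by the first $s$ observations, then*

$$\mathbb EF(v,\hat p_t,\epsilon)\le\mathbb EF(v,\hat p_s,\epsilon)+O\big(\sigma_\tau(t-s)/\tau\big).$$

*Moreover, $0\le\phi_t(\epsilon)-\phi_s(\epsilon)\le O(\sigma_\tau(t-s)/\tau)$.*

### 2.3 Solving DRO via SO Calls

The following consequence of standard methods is proved in the Appendix.

**Lemma 2.3 (One robust problem).** *Given $\mathcal P_s$ and $q\ge1$ solver calls, one can find a mixture $v$ with $L_s(v)=O(\sqrt{(\log n)/q})$ by mirror ascent. Alternatively, one can find a mixture with $L_s(v)\le2(1-1/e)^{q/n}$ by cutting planes.*

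## 3 Lower Bounds for Online Robust Optimization

Our instances are linear programs. The set $\mathcal X=K$ is the convex hull of finitely many vectors, called *columns*, and $f(x,s_i)=x_i$. The solver returns an optimal vertex, which is one of the columns.

**Theorem 3.1 (Dynamic regret lower bounds).** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and $T$. In each case below, there are a linear program with $|f|\le1$ and a distribution $p^*$ for which, with probability at least $0.99$, every one-call method satisfies the stated bound.*

1. ***Confidence intervals:*** $R_T\ge c\min\{T^{3/5},n^{3/4}\}$.
2. ***Confidence intervals with $\log n\le T\le n$:*** $R_T\ge c\,T^{3/5}\log^{2/5}n$.
3. ***$\ell_2$-norm sets with $T\ge50n\log n$:*** $R_T\ge c\min\{T^{3/5},n^{3/4}\}$.
4. ***Kernel based sets with $M=I$:*** $R_T\ge c\min\{T^{2/3}\log^{-1/3}T,\sqrt n\}$.

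*Proof.* We use Propositions 3.4 and 3.5 below. For every $T'\le T$, we have $R_T\ge R_{T'}$, and the method obtains at most $T'$ columns in the first $T'$ rounds.

For cases 1 and 3, apply Proposition 3.4 with $\ell=1$ and horizon $T'=\min\{T,\lfloor(n/C_2)^{5/4}\rfloor\}$. For intervals, $\epsilon_{T'/2}\le1/2$ once $T'$ is large. In case 3, large $n$ gives $T'\ge50n\log n$, and hence $\epsilon_{T'/2}^2\le6/25<1/4$.

For case 2, use horizon $T$ and $\ell=\lfloor\log n/(5\log C_2)\rfloor$. Then $1\le\ell\le T$ and $C_2^\ell T^{4/5}\le n$.

For case 4, apply Proposition 3.5 with the largest $T'\le T$ that satisfies its condition on $n$. ∎

### 3.1 Sparse Mixtures

Let $e_j$ be the unit vectors of $\mathbb R^m$ and $u=(1/m,\dots,1/m)$. For a set $U$ of scenarios, $\mathbf 1_U$ denotes its indicator vector and $u_U$ the uniform distribution on it.

**Lemma 3.2 (Sign matrix).** *There is a constant $C_1\ge1$ with the following property. For integers $1\le\ell\le m$ and $N\ge C_1576^\ell m$, there is $A\in\{\pm1\}^{N\times m}$ such that, for every $x\in\mathbb R^m$, at least $24^{-\ell}N/2\ge m$ rows $i$ satisfy*

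$$(Ax)_i\ge\tfrac12\sqrt{\ell/m}\,\|x\|_1. \tag{2}$$

The proof is in the Appendix.

In both constructions, a column $v(a,j)$ has a *type* $a$ and an index $j\in\{1,\dots,m\}$. The type determines the rounds in which the column is useful. The matrix $A$ penalizes mixtures that use few indices. For weights $w=(w_{a,j})$, write $v(w)$ for the mixture and $\bar w_j=\sum_aw_{a,j}$. Let $\mathcal T$ be the set of rounds $t$ with $T/2\le t\le T$.

**Lemma 3.3 (Counting).** *Fix the observations. Suppose that $\gamma>0$ and numbers $\pi_t(a)\ge0$ satisfy the following two conditions.*

*(i) For all $t\in\mathcal T$ and all weights $w$,*

$$L_t(v(w))\ge\sum_{a,j}w_{a,j}\pi_t(a)+4\gamma\|\bar w-u\|_1-\gamma.$$

*(ii) For each type $a$, at most $m/16$ rounds $t\in\mathcal T$ have $\pi_t(a)\le4\gamma$.*

*Then $R_T\ge\gamma T/4$ whenever $v_1,\dots,v_T$ are mixtures of a common set of at most $T$ columns.*

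*Proof.* Call a column of this set *current* in round $t$ if its type has $\pi_t(a)\le4\gamma$. By (ii), there are at most $Tm/16$ pairs of a round in $\mathcal T$ and a current column. So at most $T/4$ of these rounds have more than $m/4$ current columns. At least $T/4$ rounds of $\mathcal T$ remain.

Consider a remaining round. If the mixture puts weight at least $1/2$ on columns that are not current, the first term in (i) is at least $2\gamma$. Otherwise $\bar w$ puts weight at least $1/2$ on a set of at most $m/4$ indices. Then $\|\bar w-u\|_1\ge2(1/2-1/4)$, and the second term is at least $2\gamma$. In both cases $L_t(v_t)\ge\gamma$. All other rounds contribute nonnegative terms. ∎

### 3.2 Confidence Intervals and $\ell_2$-Norm Sets

The first instance contains expensive scenarios that never occur. Their worst-case probability decreases with the radius. The type of a column is a forecast of this probability, scored by the quadratic rule of Brier (1950).

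**Proposition 3.4.** *There are constants $c>0$ and $C_2\ge e$ such that the following holds for confidence intervals and for $\ell_2$-norm sets. Let $T$ be sufficiently large and let $\ell$ be an integer with $1\le\ell\le T$. Assume $n\ge C_2^\ell T^{4/5}$ and $\epsilon_{T/2}\le1/2$. Then there is an instance in which, with probability at least $1-1/T$, every sequence of mixtures of a common set of $T$ columns has*

$$R_T\ge c\,T^{3/5}\ell^{2/5}.$$

*Proof.* **Construction.** Set

$$m=\lceil256\,T^{4/5}\ell^{1/5}\rceil\ge\ell,\qquad\gamma=\tfrac1{64}\sqrt{\ell/m}.$$

For intervals, let $h=\lfloor1/(2\epsilon_{T/2})\rfloor$ and $\theta_t=h\epsilon_t$. For $\ell_2$-norm sets, let $h=\lfloor1/(4\epsilon_{T/2}^2)\rfloor$ and $\theta_t=\sqrt h\,\epsilon_t$. In both cases $1\le h\le\sqrt T$ and $\theta_{T/2}\in[1/4,1/2]$. By (1), for $s,t\in\mathcal T$,

$$\tfrac16\le\theta_t\le\tfrac12,\qquad|\theta_s-\theta_t|\ge\frac{|s-t|}{24T}. \tag{3}$$

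Split the scenarios into a set $H$ of size $h$ and a set $Q$ of size $N=n-h$. If $C_2$ is large, Lemma 3.2 supplies a matrix $A$ with rows indexed by $Q$. Let $p^*=u_Q$. The types are the numbers $\theta_t$, $t\in\mathcal T$, and the columns are

$$v(a,j)_i=\begin{cases}\frac12+\frac14(1-a)^2,&i\in H,\\[2pt]\frac14a^2+\frac14\big(A(e_j-u)\big)_i,&i\in Q.\end{cases}$$

All entries lie in $[-3/4,3/4]$.

**The observations.** Let $q=\lceil T^{1/4}\rceil$. Since $N\ge m\ge256T^{4/5}$, the probability that some scenario occurs at least $q$ times in $T$ rounds is at most

$$N\Big(\frac{eT}{qN}\Big)^q\le eT\,2^{-(q-1)}\le\frac1T.$$

Assume that this does not happen. Then, for all $t\in\mathcal T$,

$$\|\hat p_t\|_2^2\le\|\hat p_t\|_\infty\le2T^{-3/4}. \tag{4}$$

**The benchmark.** Since $\hat p_t$ vanishes on $H$, every $p\in\mathcal P_t$ has $p(H)\le\theta_t$. The uniform mixture of the columns of type $\theta_t$ costs $\frac12+\frac14(1-\theta_t)^2$ on $H$. On $Q$ it has the smaller cost $\frac14\theta_t^2$. We use the identity

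$$\theta(1-a)^2+(1-\theta)a^2=\theta(1-\theta)+(a-\theta)^2. \tag{5}$$

With $a=\theta=\theta_t$, it gives $V_t\le\frac12\theta_t+\frac14\theta_t(1-\theta_t)$.

**An arbitrary mixture.** Given $w$, let $Q'\subseteq Q$ be the rows satisfying (2) for $x=\bar w-u$. Then $|Q'|\ge m$. Define

$$p^\circ=\theta_tu_H+(1-\theta_t)u_{Q'}.$$

By (2), (5) and $1-\theta_t\ge1/2$,

$$\langle p^\circ,v(w)\rangle-V_t\ge\sum_{a,j}w_{a,j}\,\tfrac14(a-\theta_t)^2+4\gamma\|\bar w-u\|_1.$$

For intervals, all coordinates of $p^\circ$ and $\hat p_t$ lie in $[0,\epsilon_t]$, by (1) and (4). Hence $p^\circ\in\mathcal P_t$.

For $\ell_2$-norm sets, nonnegativity of both vectors gives

$$\|p^\circ-\hat p_t\|_2^2\le\|p^\circ\|_2^2+\|\hat p_t\|_2^2\le\epsilon_t^2+3T^{-3/4}.$$

Here $\epsilon_t^2\ge n/T\ge T^{-1/5}$. Lemma 2.1(2) therefore gives $F_t(v(w))\ge\langle p^\circ,v(w)\rangle-3T^{-11/20}$. This error is at most $\gamma$ for large $T$, because $\gamma=\Omega(T^{-2/5})$.

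In both cases, condition (i) of Lemma 3.3 holds with $\pi_t(a)=\frac14(a-\theta_t)^2$.

**Counting.** The inequality $\pi_t(a)\le4\gamma$ means $|a-\theta_t|\le\frac12(\ell/m)^{1/4}$. By (3), the number of such rounds is at most

$$1+24T(\ell/m)^{1/4}\le1+\frac{24m}{1024}\le\frac m{16}.$$

Lemma 3.3 yields $R_T\ge\gamma T/4=\Omega(T^{3/5}\ell^{2/5})$. ∎

### 3.3 Kernel Based Ambiguity Sets

In the second instance, the type of a column is a set of scenarios that it insures. The premium is chosen so that it is best to insure exactly the scenarios observed so far. Almost every observation changes this set.

**Proposition 3.5.** *There are constants $c,C_3>0$ such that the following holds for kernel based sets with $M=I$. Let $T$ be sufficiently large and $n\ge C_3T^{4/3}\log^{-2/3}T$. Then there is an instance in which, with probability at least $1-1/T$, every sequence of mixtures of a common set of $T$ columns has*

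$$R_T\ge c\,T^{2/3}\log^{-1/3}T.$$

*Proof.* **Construction.** Let $r^2=T\epsilon_{T/2}^2=\Theta(\log T)$. By (1), $r^2/(2T)\le\epsilon_t^2\le r^2/T$ for $t\in\mathcal T$. Set

$$\beta=\frac1{64r^2},\qquad h=\Big\lfloor\frac{\beta T}8\Big\rfloor,\qquad m=\big\lceil4(T/\beta)^{2/3}\big\rceil,\qquad\gamma=\frac1{1536\sqrt m}.$$

Both $T^2/m$ and $T/(\gamma r^2)$ have order $T^{4/3}\log^{-2/3}T$. For large $C_3$, we can therefore split the scenarios into sets $H,D,Q$ with

$$|H|=h,\qquad|D|\ge\frac{128T^2}m,\qquad|Q|\ge\max\Big\{\frac{24T}{\gamma r^2},\,576C_1m\Big\}.$$

Take $A$ from Lemma 3.2 with $\ell=1$ and rows indexed by $Q$. Extend its columns by zeros outside $Q$. Let $p^*=u_D$. The types are the sets $U\subseteq D$ with $|U|\le T$, and

$$4\,v(U,j)=\mathbf 1_H-\beta\mathbf 1_U+\frac{\beta|U|}{4T}\mathbf 1_{\mathcal S}+A(e_j-u).$$

Again all entries lie in $[-3/4,3/4]$.

**The observations.** Let $U_t$ be the set of scenarios observed by round $t$. The number $Z=T-|U_T|$ of repeated observations is stochastically dominated by a binomial variable with mean $T^2/|D|\le m/128$. Chernoff's bound gives

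$$\mathbb P(Z\ge m/32)\le(e/4)^{m/32}\le1/T.$$

Assume $Z<m/32$. For large $T$, this implies $T/4\le|U_t|\le T$ for all $t\in\mathcal T$.

**The benchmark.** Put $y=\mathbf 1_H-\beta\mathbf 1_{U_t}$. The uniform mixture of the columns of type $U_t$, together with the Cauchy–Schwarz inequality, gives

$$4V_t\le\langle\hat p_t,y\rangle+\epsilon_t\|y\|_2+\frac{\beta|U_t|}{4T}. \tag{6}$$

For large $T$, we have $\|y\|_2^2=h+\beta^2|U_t|\in[\beta T/16,\beta T/4]$. Define $\alpha=\epsilon_t/\|y\|_2$ and $\rho=\alpha(\beta|U_t|-h)$. Since $r\sqrt\beta=1/8$,

$$\frac{\sqrt2}8\le\alpha\beta T\le\frac12,\qquad\frac1{48}\le\rho\le\frac12.$$

**An arbitrary mixture.** Given $w$, let $Q'$ be the rows satisfying (2) for $x=\bar w-u$. Then $|Q'|\ge|Q|/48$. Define

$$p^\circ=\hat p_t+\alpha y+\rho\,u_{Q'}.$$

Its coordinates sum to one. They are at least $1/t-\alpha\beta\ge1/(2T)$ on $U_t$, zero on $D\setminus U_t$, and nonnegative elsewhere. Thus $p^\circ\in\Delta$.

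The right-hand side of (6) equals $\langle p^\circ,y\rangle+\beta|U_t|/(4T)$. For every type $U$,

$$\beta\big(p^\circ(U_t)-p^\circ(U)\big)+\frac{\beta(|U|-|U_t|)}{4T}\ge\frac\beta{4T}\,|U\triangle U_t|.$$

Combining these facts with (2), we get

$$\langle p^\circ,v(w)\rangle-V_t\ge\sum_{U,j}w_{U,j}\frac{\beta|U\triangle U_t|}{16T}+\frac{\|\bar w-u\|_1}{384\sqrt m}.$$

The vectors $y$ and $u_{Q'}$ have disjoint supports, so $\|p^\circ-\hat p_t\|_2^2=\epsilon_t^2+\rho^2/|Q'|$. The error in Lemma 2.1(2) is at most $24T/(|Q|r^2)\le\gamma$. Hence condition (i) holds with $\pi_t(U)=\beta|U\triangle U_t|/(16T)$.

**Counting.** Since $m^{3/2}\ge8T/\beta$, the inequality $\pi_t(U)\le4\gamma$ implies $|U\triangle U_t|\le m/192$. If it holds in rounds $s<t$, then

$$t-s-Z\le|U_t\setminus U_s|\le m/96.$$

So it holds in at most $1+m/32+m/96\le m/16$ rounds. Lemma 3.3 yields $R_T\ge\gamma T/4=\Omega(T^{2/3}\log^{-1/3}T)$. ∎

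### 3.4 Scope of the Model

**Black-box methods.** Suppose that a method learns about a polytope only through the solver and must be feasible almost surely on every polytope. Let the solver return the first optimal vertex in a fixed order. The convex hull of the answers received would have produced the same answers, so the method must play in that hull. This also covers randomized methods, since there are only finitely many vertex subsets. The argument is that of Aggarwal (2026). Thus Theorem 3.1 applies to all such methods.

**Discrete problems.** Let $\mathcal X$ consist of the columns and some additional points. For each of the finitely many possible ambiguity sets up to round $T$, add an optimal mixture with all its costs raised by $1/T$. No solver ever returns an added point, and the best single decision is within $1/T$ of $V_t$. Theorem 3.1 therefore also holds for finite $\mathcal X$, with every solver and with the benchmark of Aigner et al.

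**The need for mixtures.** Let $\mathcal X=[-1,1]$, $v(x)=(x,-x)$ and $p^*=(1/2,1/2)$, and use confidence intervals. Then $V_t\le0$, while both vertices cost at least $2\min\{1/2,\epsilon_t\}-2|\hat p_{t,1}-1/2|$. A method that plays a returned vertex itself has expected regret $\Omega(\sqrt{T\log T})$. This includes the online algorithm of Aigner et al.

## 4 Matching Upper Bounds

### 4.1 Algorithm

Epoch $\tau=2^i$ consists of the rounds in $(\tau,2\tau]$. For a block length $k\le\tau/4$ that is a power of two, write

$$s_j=\tau+(j-1)k.$$

**Algorithm 1: One epoch with block length $k$.** For $j=0,\dots,\tau/k-1$:

1. During the rounds in $(s_j,s_{j+1}]$, solve the problem of round $s_j$ approximately by Lemma 2.3. Call the solver only in rounds with the same parity as $i$.
2. Play the resulting mixture $v^j$ in all rounds of $(s_{j+1},s_{j+2}]$.

Each solve receives $k/2$ calls. All calls for epoch $\tau$ occur in $(3\tau/4,2\tau]$, so only consecutive epochs overlap. These use different parities, and no round has two calls. In the first constantly many rounds, we play an arbitrary SO solution.

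**Theorem 4.1 (Dynamic regret upper bounds).** *For each family there is a deterministic one-call method, independent of $T$, with the following guarantee for all instances with $|f|\le1$.*

1. ***Confidence intervals and $\ell_2$-norm sets:***
$$\mathbb ER_T=O\big(\min\{T^{3/5}\log^{2/5}n,\ n^{3/4}\log n\}\big).$$
2. ***Kernel based sets:***
$$\mathbb ER_T=O\big(\min\{T^{2/3}\log^{1/3}n,\ \sqrt{n/\lambda}\,\log^3n\}\big).$$

*Proof.* Suppose every solve in epoch $\tau$ has error at most $\gamma$. Apply Lemma 4.3 below to each of the $k$ positions within a block. The expected regret of the epoch is

$$O\big(\tau\gamma+k^2/\tau+k\sigma_\tau\big). \tag{7}$$

Epochs with $\tau=O(\log n)$ have regret at most $2\tau$. This is within the mirror ascent bounds derived below, so in these bounds we may assume $k\le\tau/4$. A partial last epoch is bounded by the full epoch.

**Confidence intervals and $\ell_2$-norm sets.** Let $\tau^*=C_0n^{5/4}\log n$ for a large constant $C_0$.

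For $\tau\le\tau^*$, use mirror ascent with $k=\Theta(\tau^{4/5}\log^{1/5}n)$. The first two terms of (7) are $O(\tau^{3/5}\log^{2/5}n)$. The third is $O(\tau^{11/20}\log^{1/5}n)$, which is smaller. These epochs contribute $O(\min\{T,\tau^*\}^{3/5}\log^{2/5}n)$.

For $\tau>\tau^*$, use cutting planes, with $k$ the least power of two above $10n\log\tau$. Then $k\le\tau/4$ and $\gamma\le2\tau^{-2}$. Now (7) is

$$O\big(\tau^{-1}n^2\log^2\tau+\tau^{-1/4}n\log\tau\big).$$

Its sum over all powers of two $\tau>\tau^*$ is $O(n^{3/4}\log n)$. Since $(\tau^*)^{3/5}\log^{2/5}n=\Theta(n^{3/4}\log n)$, the first claim follows.

**Kernel based sets.** In each epoch, use whichever available routine has the smallest of the following bounds.

- Mirror ascent with $k=\Theta(\tau^{2/3}\log^{1/3}n)$ gives $O(\tau^{2/3}\log^{1/3}n)$ by (7).
- Lemma 4.4 below gives $O(B\log^2\tau)$.
- For $\tau\ge C_0n^3$, cutting planes give $O(\tau^{-1}n^2\log^2\tau+B\tau^{-1/2}n\log\tau)$.

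The first bounds sum to $O(T^{2/3}\log^{1/3}n)$. The second bounds, for $\tau<C_0n^3$, sum to $O(B\log^3n)$. The third bounds sum to $O(B)$. ∎

**Corollary 4.2 (Exact re-solving).** *If $v_t$ minimizes $F_{t-1}$ over $K$ in each round $t\ge2$, then $\mathbb ER_T=O(1)$ for confidence intervals and $\ell_2$-norm sets. For kernel based sets, $\mathbb ER_T=O(\log(n/\lambda))$.*

*Proof.* Apply Lemma 4.3 with $k=1$, $\gamma=0$ and $t_j=s_j+1$. Then sum $1/\tau+\sigma_\tau$ over the powers of two. ∎

### 4.2 Bounded Tracking Errors

A decision that is $k$ rounds old may lose order $k/\tau$ from the change of radius alone. The next lemma shows that, averaged over an epoch, this loss is only of order $(k/\tau)^2$.

**Lemma 4.3 (Tracking).** *Let $\tau\ge32$ and $k\le\tau/4$ be powers of two. For $0\le j<\tau/k$, let $v^j\in K$ be determined by the first $s_j$ observations and satisfy $L_{s_j}(v^j)\le\gamma$. Let $t_j$ be a fixed round in $(s_j,s_{j+2}]$. Then*

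$$\sum_j\mathbb EL_{t_j}(v^j)=O\big(\tau\gamma/k+k/\tau+\sigma_\tau\big).$$

*Proof.* Put $b=\tau/k$ and $r_j=\epsilon_{s_j}$ for $-1\le j\le b+1$. All these $s_j$ lie in $[\tau/2,2\tau]$. By (1), $r_j-r_{j+1}=\Theta(g)$, where $g=k\epsilon_\tau/\tau$. Define the chord slopes

$$a_{i,j}=\frac{\phi_{s_i}(r_j)-\phi_{s_i}(r_{j+1})}{r_j-r_{j+1}}.$$

Lemma 2.1(1) and Lemma 2.2 give

$$0\le a_{i,j}\le\frac2{\epsilon_{2\tau}},\qquad|a_{i,j}-a_{j,j}|=O\Big(\frac{k\sigma_\tau}{\tau g}\Big)\quad\text{if }|i-j|=1. \tag{8}$$

Fix $j$, and write $s=s_j$, $t=t_j$ and $d=r_j-\epsilon_t=O(g)$. Let $\kappa=d/(r_{j-1}-r_j)=O(1)$. Concavity in the radius gives

$$\begin{aligned}F(v^j,\hat p_s,\epsilon_t)&\le(1+\kappa)F(v^j,\hat p_s,r_j)-\kappa F(v^j,\hat p_s,r_{j-1})\\&\le(1+\kappa)\big(V(\hat p_s,r_j)+\gamma\big)-\kappa V(\hat p_s,r_{j-1}).\end{aligned}$$

Taking expectations and applying Lemma 2.2, we obtain

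$$\mathbb EF_t(v^j)\le\phi_s(r_j)-d\,a_{j,j-1}+O(\gamma+k\sigma_\tau/\tau).$$

The function $\phi_s$ is concave and $\epsilon_t\ge r_{j+2}$. Its slope over $[\epsilon_t,r_j]$ is therefore at most its slope over $[r_{j+2},r_{j+1}]$. With Lemma 2.2, this gives

$$\mathbb EV_t=\phi_t(\epsilon_t)\ge\phi_s(\epsilon_t)\ge\phi_s(r_j)-d\,a_{j,j+1}.$$

Subtract the two estimates. Since $a_{j,j+1}\ge a_{j,j-1}$, we may replace $d$ by $Cg$, with one constant $C$ for all $j$. Then (8) yields

$$\mathbb EL_{t_j}(v^j)\le Cg\,(a_{j+1,j+1}-a_{j-1,j-1})+O(\gamma+k\sigma_\tau/\tau).$$

The first term telescopes over $j$, to at most $4Cg/\epsilon_{2\tau}=O(k/\tau)$. ∎

For kernel based sets, a quadratic penalty allows a second approach. A large Lagrange multiplier makes a solution age quickly, but also makes it cheap to compute. We run one process for each scale of the multiplier. The proof is in the Appendix.

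**Lemma 4.4 (Kernel based sets).** *For every sufficiently large epoch $\tau$, there is a deterministic routine with expected regret $O(B\log^2\tau)$ in that epoch. It makes at most one call in each round of $(3\tau/4,2\tau]$ that has the parity of the epoch, and no other calls.*

## 5 Conclusion

With one SO call per round and mixed decisions, the minimax regret of DRO over time grows polynomially and then saturates. Up to logarithms, it grows as $T^{3/5}$ and saturates at $n^{3/4}$ for confidence intervals. For the identity kernel, it grows as $T^{2/3}$ and saturates at $\sqrt n$. Hence neither family is uniformly easier to track.

We have counted solver calls only, and the cutting plane routine is not designed for low running time. The lower bounds do not cover methods that exploit an explicit description of $\mathcal X$. It remains open to close the logarithmic gaps, to treat $\ell_2$-norm sets with $T<50n\log n$, and to find the sharp dependence on a general kernel matrix.

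## Appendix

### A.1 Proofs for Section 2

*Proof of (1).* Let $\zeta(t)=\epsilon_t\sqrt t$. We show that $\zeta\ge1$ and $0\le t\zeta'/\zeta\le1/4$ for $t\ge16$.

For intervals, $z_t\ge\sqrt8$, and hence $\zeta\ge1$. Let $\bar\Phi$ and $\varphi$ be the normal tail and density. Differentiating $\bar\Phi(z_t)=3\delta/(\pi^2t^2)$ gives $tz_t'=2\bar\Phi(z_t)/\varphi(z_t)\le2/z_t$. Thus $0\le t\zeta'/\zeta\le2/z_t^2\le1/4$.

For $\ell_2$-norm sets, $t\zeta'/\zeta=1/\log(2/\delta_t)\le1/6$. For kernel based sets, put $y=\sqrt{2\log(1/\delta_t)}\ge3$. Then $t\zeta'/\zeta=2/(y(2+y))\le2/15$. In both cases $\zeta\ge1$ is immediate. ∎

*Proof of Lemma 2.1.* We have $F(v,c,\epsilon)-F(v,c,0)\le\min\{2,\epsilon\|v\|_*\}$. By concavity, the slope of $F(v,c,\cdot)$ beyond $\epsilon$ is at most $\min\{2/\epsilon,\|v\|_*\}$. Part 1 follows from the inclusion $\mathcal P(c',\epsilon')\subseteq\mathcal P(c,\epsilon'+\|c'-c\|)$. Part 2 follows from part 1 and $\sqrt{\epsilon^2+\eta}-\epsilon\le\eta/(2\epsilon)$.

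For part 3, let $p$ attain $F(v,c,\epsilon)$, and put

$$z=\min\{v_i:p_i>(c_i-\epsilon)_+\}.$$

This set is nonempty because $\sum_i(c_i-\epsilon)_+<1$. If $v_i<z$, then $p_i=(c_i-\epsilon)_+$. If $v_i>z$, then $p_i=c_i+\epsilon$, since otherwise moving mass to $i$ would increase the objective.

Set $y_i=v_i-z$ if $p_i>0$, and $y_i=0$ otherwise. Then $v_i\le z+y_i$ for all $i$, with equality on the support of $p$. Moreover, $y_i(p_i-c_i)=\epsilon|y_i|$. Consequently,

$$F(v,c,\epsilon)=z+\langle c,y\rangle+\epsilon\|y\|_1,\qquad F(v,c',\epsilon)\le z+\langle c',y\rangle+\epsilon\|y\|_1.$$

Since $z+\langle c,y\rangle\ge\langle c,v\rangle\ge-1$, we get $\|y\|_1\le2/\epsilon$. Also $\|y\|_\infty\le2$, so $\|y\|_2\le2\epsilon^{-1/2}$. The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Lemma 2.2.* Given the first $s$ observations, the mean of $\hat p_t$ is

$$c'=\hat p_s+\frac{t-s}t(p^*-\hat p_s). \tag{9}$$

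By Jensen's inequality, $\mathbb EF(v,\hat p_t,\epsilon)\le\mathbb EF(v,c',\epsilon)$. We have $\mathbb E\|\hat p_s-p^*\|^2\le1/s$ for both the $\ell_2$-norm and the $M$-norm. Lemma 2.1 gives the following Lipschitz constants in the center.

- For intervals, with respect to $\ell_2$: $2\epsilon^{-1/2}=O(\tau^{1/4})$.
- For $\ell_2$-norm sets: $\min\{2/\epsilon,\sqrt n\}\le(2\sqrt n/\epsilon)^{1/2}=O(\tau^{1/4})$, because $\epsilon^2\ge n/\tau$.
- For kernel based sets: $\min\{2/\epsilon,B\}=O(\min\{\sqrt\tau,B\})$.

Multiplying by $\mathbb E\|c'-\hat p_s\|=O((t-s)\tau^{-3/2})$ proves the first claim. Applied to a minimizer of $F(\cdot,\hat p_s,\epsilon)$, this claim gives the upper bound on $\phi_t-\phi_s$.

Finally, exchangeability gives $\mathbb E[\hat p_s\mid\hat p_t]=\hat p_t$. Since $V(\cdot,\epsilon)$ is concave, $\phi_s(\epsilon)\le\phi_t(\epsilon)$. ∎

*Proof of Lemma 2.3.* If a query $p_i\in\mathcal P_s$ has the answer $v^i$, then $\langle p_i,v^i\rangle\le V_s$.

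Entropic mirror ascent over a compact convex subset of $\Delta$ has regret $O(\sqrt{q\log n})$ against any $q$ linear gains in $[-1,1]^n$ (Bubeck, 2015, Chapter 4). Run it on $\mathcal P_s$ with the gains $v^i$. The average $\bar v$ of the answers satisfies

$$F_s(\bar v)\le\frac1q\sum_i\langle p_i,v^i\rangle+O\big(\sqrt{(\log n)/q}\big).$$

This proves the first bound.

The center of gravity method maximizes a continuous concave function with values in $[-1,1]$ over a convex body of dimension at most $n$. Its best value after $q$ supergradient queries has error at most $2(1-1/e)^{q/n}$ (Bubeck, 2015, Theorem 2.1). Run it on $\mathcal P_s$ for the function $p\mapsto\min_{v\in K}\langle p,v\rangle$, with the answers $v^i$ as supergradients.

The same run is valid for the function $p\mapsto\min_{i\le q}\langle p,v^i\rangle$, which has the same values at the query points. Hence

$$\max_{p\in\mathcal P_s}\min_{i\le q}\langle p,v^i\rangle\le V_s+2(1-1/e)^{q/n}.$$

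By the minimax theorem, the left-hand side is the value of $F_s$ at the best mixture of the answers. ∎

### A.2 Proof of Lemma 3.2

Fix $x$ and let $\xi$ be a uniform sign vector. Split the indices into $\ell$ groups, each of size at most $2m/\ell$. For a group $G$, put $S=\sum_{j\in G}\xi_jx_j$. Then $\mathbb ES^4\le3(\mathbb ES^2)^2$. By the Paley–Zygmund inequality and symmetry, with probability at least $1/24$,

$$S\ge\|x_G\|_2/\sqrt2\ge\tfrac12\sqrt{\ell/m}\,\|x_G\|_1.$$

The groups are independent, so a random row satisfies (2) with probability at least $24^{-\ell}$.

For each $x$, condition (2) describes a halfspace in $\mathbb R^m$. Halfspaces have VC dimension $m+1$. For $N$ independent rows, the expected largest difference between the empirical and true probabilities of a halfspace is therefore $O(\sqrt{(m+1)/N})$ (Vershynin, 2018, Theorem 8.3.23). This is at most $24^{-\ell}/2$ when $C_1$ is large. Some realization of the rows thus works for all $x$. ∎

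### A.3 Proof of Lemma 4.4

Write $\|\cdot\|=\|\cdot\|_M$ and $\bar\epsilon=\epsilon_{\tau/2}$, and let $Y=\mathcal P(\hat p_{\tau/2},3\bar\epsilon)$. For $\mu>0$ and $\tau/2\le t\le2\tau$, define $\psi_\mu(z)=\max\{\mu z,2\mu z\}$ and

$$F_t^\mu(v)=\max_{p\in Y}\Big\{\langle p,v\rangle-\psi_\mu\big(\|p-\hat p_t\|^2-\epsilon_t^2\big)\Big\},\qquad V_t^\mu=\min_{v\in K}F_t^\mu(v).$$

**The routine.** Choose a power of two $k_0=\Theta(\sqrt{\tau\log\tau})$. For $0\le i<J$, let

$$k_i=2^ik_0,\qquad\mu_i=2^{-i}B/\bar\epsilon,$$

where $J=O(\log\tau)$ is determined by $k_{J-1}=\tau/4$. Assign the available rounds cyclically to the $J$ scales.

Scale $i$ runs Algorithm 1 with block length $k_i$, but minimizes $F_{s_j}^{\mu_i}$ by the Frank–Wolfe method, starting from an earlier solution. It has at least $\lfloor k_i/(2J)\rfloor$ calls per block. In round $t$, each scale proposes a mixture $v_t^i$. We play the proposal with the smallest value of $F_{t-1}$.

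**Accuracy of each solve.** Since $\psi_\mu(z)=\mu z+\mu z_+$, the objective defining $F_t^\mu$ is $2\mu$-strongly concave in $p$. Hence $F_t^\mu$ is convex and $1/(2\mu)$-smooth in the dual norm. Its gradient is the maximizer $p\in\Delta$, so every Frank–Wolfe step is one SO call.

On a set of diameter $2B$, $q$ Frank–Wolfe steps for such a function leave an error $O(B^2/(\mu q))$ (Bubeck, 2015, Theorem 3.8). As $\mu_ik_i=k_0B/\bar\epsilon$, all solves have error at most

$$\gamma=O(B\bar\epsilon J/k_0). \tag{10}$$

**Tracking one scale.** Let $\varrho_t=\max_{p\in Y}\|p-\hat p_t\|$. Since $\varrho_t\le3\bar\epsilon+\|\hat p_t-\hat p_{\tau/2}\|$, we have $\mathbb E\varrho_t^2=O(\bar\epsilon^2)$.

The maximum defining $F_t^\mu$ is concave in the center and nondecreasing in the radius. Let $\tau/2\le s\le t\le2\tau$, and let $v$ be determined by the first $s$ observations. By Jensen's inequality, replacing $(\hat p_t,\epsilon_t)$ by $(c',\epsilon_s)$, with $c'$ from (9), does not decrease the expectation. For $p\in Y$,

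$$\|p-c'\|^2\ge\|p-\hat p_s\|^2-2\varrho_s\|c'-\hat p_s\|.$$

The function $\psi_\mu$ is increasing and $2\mu$-Lipschitz. By the Cauchy–Schwarz inequality and $\bar\epsilon\ge\tau^{-1/2}$, it follows that

$$\mathbb EF_t^\mu(v)\le\mathbb EF_s^\mu(v)+\omega(t-s),\qquad\omega=C\mu\bar\epsilon^2/\tau, \tag{11}$$

for a constant $C$.

Put $W_t=\mathbb EV_t^\mu-\omega t$. Applying (11) to a minimizer of $F_s^\mu$ shows that $W_t$ is nonincreasing. Also, $V_t^\mu$ differs from $\min_{v\in K}\max_{p\in Y}\langle p,v\rangle$ by at most $2\mu(\varrho_t^2+\bar\epsilon^2)$. Hence $W_{\tau/2}-W_{2\tau}=O(\mu\bar\epsilon^2)$.

For $\mu=\mu_i$ and $t\in(s_{j+1},s_{j+2}]$, inequality (11) gives

$$\mathbb E\big[F_t^{\mu_i}(v_t^i)-V_t^{\mu_i}\big]\le\gamma+W_{s_j}-W_{s_{j+2}}.$$

Summing over the epoch and using (10), we obtain

$$\sum_{t=\tau+1}^{2\tau}\mathbb E\big[F_t^{\mu_i}(v_t^i)-V_t^{\mu_i}\big]\le\tau\gamma+O(k_i\mu_i\bar\epsilon^2)=O(B\log\tau). \tag{12}$$

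**Combining the scales.** Fix a round $t$ of the epoch. With probability $1-O(\tau^{-2})$, both $\mathcal P_t$ and $\mathcal P_{\tau/2}$ contain $p^*$. On this event $\mathcal P_t\subseteq Y$, and hence $F_t\le F_t^\mu$ for every $\mu$.

Let $v^*$ minimize $F_t$. The point $\hat p_t\in Y$ satisfies the constraint $\|p-\hat p_t\|^2\le\epsilon_t^2$ strictly. By Lagrangian duality, there is $\nu\ge0$ with

$$V_t=\max_{p\in Y}\Big\{\langle p,v^*\rangle-\nu\big(\|p-\hat p_t\|^2-\epsilon_t^2\big)\Big\}.$$

Taking $p=\hat p_t$ gives $\nu\epsilon_t^2\le V_t-\langle\hat p_t,v^*\rangle\le B\epsilon_t$. Since $\epsilon_t\ge\bar\epsilon/2$, we have $\nu\le2\mu_0$.

If $\nu\in[\mu_i,2\mu_i]$ for some $i$, then $\psi_{\mu_i}(z)\ge\nu z$ for all $z$. Otherwise $\nu<\mu_{J-1}$, and $\psi_{\mu_{J-1}}(z)\ge\nu z-\mu_{J-1}\bar\epsilon^2$ for all $z\ge-\epsilon_t^2$. In either case, some scale $i$ satisfies

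$$V_t^{\mu_i}\le V_t+\mu_{J-1}\bar\epsilon^2.$$

By Lemma 2.1(1) and (1), $|F_t-F_{t-1}|=O(B/\tau)$ on $K$. The proposal we play is therefore within $O(B/\tau)$ of the best proposal for $F_t$. On the event above,

$$L_t(v_t)\le O(B/\tau)+\mu_{J-1}\bar\epsilon^2+\sum_{i<J}\big(F_t^{\mu_i}(v_t^i)-V_t^{\mu_i}\big).$$

Outside this event, $L_t(v_t)\le2$, and the terms on the right remain nonnegative. Finally, $\tau\mu_{J-1}\bar\epsilon^2=4k_0B\bar\epsilon=O(B\log\tau)$. Summing over the epoch and applying (12) to the $J=O(\log\tau)$ scales gives expected regret $O(B\log^2\tau)$. ∎
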